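# WHEN FEDERATED RECOVERABILITY DOES NOT NEED A DRIFT LEMMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk bound for local SGD need not estimate how far the local iterates move. We give a short proof of the expected federated recoverability theorem of Anonymous (2027, Theorem 6), which bounds the last-iterate error by a transient, two noise terms, and a heterogeneity term. We compare each client with a path that receives the same noise but keeps its gradient frozen at the server point. The noise cancels in this comparison, and one telescoping inequality replaces the usual client-drift or consensus lemma. The frozen path has a closed form, so the factors $E-1$ and $(E-1)(2E-1)$ in the theorem come directly from averaging $k$ and $k^2$. We obtain the full statement with explicit constants. The step-size condition relaxes from $\gamma LE\le 1/6$ to $\gamma LE\le 1/2$, and heterogeneity has to be controlled only in expectation at the server iterates.

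## 1 INTRODUCTION

In federated averaging (McMahan et al., 2017), clients take several stochastic gradient steps before the server averages their models. Anonymous (2027), which we call the source paper, uses this protocol to train shared and prior-aware heads on frozen features. Its main theorem bounds the excess risk of the returned head and supplies the optimization part of its sufficiency certificates.

Standard proofs of such bounds have two parts. A descent inequality leaves an error that depends on the displacement of the local iterates, and a drift lemma bounds that displacement in mean square. The second part is the laborious one, because displacement changes the gradients, which in turn change the displacement. Can it be omitted?

It can, if the error is expressed through a path on which the gradient never changes. Our contributions are:

1. We prove a pathwise inequality that bounds the error of a local run by the displacement of an explicit frozen-gradient path.
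2. We deduce both inequalities of the recoverability theorem, with constants $(c_0,c_1,c_2,c_3)=(11/12,\,12/11,\,3/11,\,1/11)$. No lemma from the source paper or from the federated literature is invoked.

## 2 RELATED WORK

**Analyses anchored at the server.** The closest proofs regard a round as a biased minibatch step (Karimireddy et al., 2020, Lemmas 7 and 8; Reddi et al., 2021). Wang et al. (2022, Section 3.1) summarize this approach. We borrow that viewpoint and its descent step, together with the gradient-dominance argument of Polyak (1963). These analyses control the bias through the drift of the actual iterates, whereas ours uses an explicit path.

**Analyses anchored at the client average.** Another line follows the virtual average of the clients and bounds their consensus error (Stich, 2019; Yu et al., 2019; Khaled et al., 2020; Woodworth et al., 2020). The simplest presentation we know is Wang et al. (2021, Section 6.1). Patel et al. (2026) refine the approach so that heterogeneity matters only along the average trajectory. Our argument has no consensus error and averages only at communication times.

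**Comparison paths.** Mishchenko et al. (2020; 2022) analyze random reshuffling through points built from gradients frozen at the optimum. This is the nearest precedent for our path. Hardt et al. (2016) compare runs with shared randomness using nonexpansive gradient steps, and Mangold et al. (2025) use contraction of the local steps of FedAvg. Wang et al. (2022) compare local SGD with noiseless local descent. Summing one-step defects through a stable map is classical in numerical integration (Hairer et al., 1993). Our contribution is the particular combination: freezing at the current server point while retaining the realized noise. We know of no earlier proof of this bound that proceeds this way.

## 3 FROZEN-GRADIENT FRAMEWORK

### 3.1 Problem Setting and Conditions

Client $u$ has weight $\omega_u>0$, with $\sum_u\omega_u=1$, and a distribution $P_u$ over features $Z$, labels $Y$, and contexts $D$. Assume $\|Z\|\le B$ almost surely. All norms are Euclidean. The shared head is $\mathrm{softmax}(Wz+b)$ and the prior-aware head is $\mathrm{softmax}(Wz+b+a_d)$. Fix either family $A\in\{\mathrm{Sh},\mathrm{PA}\}$, suppress the index $A$, and write $h_\theta$ for the head with parameters $\theta$. For $\lambda>0$, set

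$$F_u(\theta):=\mathbb E_{P_u}[-\log h_\theta(Y\mid Z,D)]+\tfrac\lambda2\|\theta\|^2,\qquad F(\theta):=\sum_u\omega_uF_u(\theta)=R_{\log}(h_\theta)+\tfrac\lambda2\|\theta\|^2 .$$

Let $L$ be a common smoothness constant of the $F_u$, and let $F^\star:=\min F$. The softmax loss is convex in $\theta$, and bounded features make its first two derivatives uniformly bounded. Hence each $F_u$ is twice continuously differentiable, and

$$\lambda I\preceq\nabla^2F_u\preceq LI,\qquad \|\nabla F(\theta)\|^2\ge2\lambda\,(F(\theta)-F^\star).\tag{1}$$

The second inequality follows by minimizing the quadratic lower bound for $F$ at $\theta$.

**Protocol.** The initial point $\theta_0$ is fixed. In round $t$, every client takes $E$ steps of size $\gamma>0$:

$$x_{u,0}=\theta_t,\qquad x_{u,k+1}=x_{u,k}-\gamma\big(\nabla F_u(x_{u,k})+\xi_{u,k}\big),\qquad \theta_{t+1}=\sum_u\omega_ux_{u,E}.\tag{2}$$

We omit the round index on local quantities. Sums over $k$ run from $0$ to $E-1$, and $\mathbb E_t$ conditions on the history at the start of round $t$.

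**Assumption 1** (Gradient noise). Given the history before local step $k$, the noises $\xi_{u,k}$ have mean zero, have second moments at most $\sigma_u^2$, and are uncorrelated across clients.

Put $\sigma^2_{\rm agg}:=\sum_u\omega_u^2\sigma_u^2$, $\sigma^2_{\rm loc}:=\sum_u\omega_u\sigma_u^2$, and $\bar\xi:=\frac1E\sum_{u,k}\omega_u\xi_{u,k}$. Noises from different steps are orthogonal by the tower property, so

$$\mathbb E_t\,\xi_{u,k}=0,\qquad \mathbb E_t\Big\|\sum_{j<k}\xi_{u,j}\Big\|^2\le k\sigma_u^2,\qquad \mathbb E_t\|\bar\xi\|^2\le\frac{\sigma^2_{\rm agg}}E.\tag{3}$$

We use nothing else about the noise.

**Assumption 2** (Disagreement at server iterates). Let $H(\theta):=\sum_u\omega_u\|\nabla F_u(\theta)-\nabla F(\theta)\|^2$. There is a finite $\mathfrak Z$ with $\mathbb E H(\theta_t)\le\mathfrak Z$ for all $t<T$.

**Relation to the source conditions.** The source envelope $\mathfrak Z_A(r_A)$ bounds the weighted client-gradient disagreement on a ball containing all server iterates. Assumption 2 therefore holds with $\mathfrak Z=\mathfrak Z_A(r_A)$.

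Only the main text of the source paper was available to us. We read "disagreement" in its standard sense $H$, and we take uncorrelated client noise to be among the conditions deferred to its appendix. The weights $\omega_u^2$ in $\sigma^2_{\rm agg}$ presuppose such a condition, and the theorem is false without one (Appendix B.1).

### 3.2 Pathwise Comparison

**Definition 1** (Frozen-gradient path). With the noises realized in Eq. (2), let

$$v_{u,k}:=\theta_t-\gamma k\,\nabla F_u(\theta_t)-\gamma\sum_{j<k}\xi_{u,j},\qquad 0\le k\le E.\tag{4}$$

**Proposition 2** (Frozen-path comparison). *If $\gamma L\le1$, then for every client and every realization of the noise,*

$$\|x_{u,E}-v_{u,E}\|\le\gamma L\sum_{k}\|v_{u,k}-\theta_t\|.\tag{5}$$

Smoothness alone gives Eq. (5) with the actual iterates $x_{u,k}$ on the right, which is why a drift lemma is normally needed. Proposition 2 says that they can be replaced by the explicit points $v_{u,k}$ with no loss in the constant. The proof is in Appendix A.1.

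## 4 FEDERATED RECOVERABILITY

Write $\Delta_t:=F(\theta_t)-F^\star$. For a reference risk $R^{\rm ref}$, let $\alpha^\lambda:=\max\{F^\star-R^{\rm ref},0\}$. The source paper takes $R^{\rm ref}$ to be the shared Bayes risk or the risk of its canonical prior-aware reference. Any real value is allowed here.

**Theorem 3** (Expected federated recoverability). *Suppose Assumptions 1 and 2 hold and $\gamma LE\le1/2$. Let $\rho:=1-\frac{11}{12}\lambda\gamma E\in(0,1)$ and*

$$\mathcal B^{\rm opt}:=\rho^T\Delta_0+\frac{12}{11}\frac L\lambda\gamma\sigma^2_{\rm agg}+\frac3{11}\frac{L^2}\lambda\gamma^2(E-1)\sigma^2_{\rm loc}+\frac1{11}\frac{L^2}\lambda\gamma^2(E-1)(2E-1)\mathfrak Z .$$

*Then, for either family of heads,*

$$\mathbb E\,\Delta_T\le\mathcal B^{\rm opt},\qquad \mathbb E\,R_{\log}(h_{\theta_T})-R^{\rm ref}\le\alpha^\lambda+\mathcal B^{\rm opt}.\tag{6}$$

Restricting to $\gamma LE\le1/6$ and setting $\mathfrak Z=\mathfrak Z_A(r_A)$ gives Theorem 6 of the source paper. In particular, the bound holds for the last iterate and for arbitrary client weights. Its transient has coefficient one, and its last two terms vanish at $E=1$. The proof is in Appendix A.2.

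The source theorem asserts that explicit universal constants exist and lists them in its appendix, so we make no numerical comparison with them. Appendix B.2 improves ours on the source's step-size range.

**Corollary 4** (High-probability form). *Under the same conditions, for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R_{\log}(h_{\theta_T})\le R^{\rm ref}+\alpha^\lambda+\mathcal B^{\rm opt}/\delta .$$

This is the training-quality envelope that the source paper's certificates require.

## 5 COMPARISON OF PROOFS

For $E\ge2$, a typical server-anchored proof studies $m_k:=\mathbb E_t\|x_{u,k}-\theta_t\|^2$. It conditions at each local step to separate the noise, applies Young's inequality with a parameter tuned to $E$, and splits the gradient once more. The result is a recursion such as

$$m_{k+1}\le\Big(1+\frac1{E-1}+2E\gamma^2L^2\Big)m_k+2E\gamma^2\|\nabla F_u(\theta_t)\|^2+\gamma^2\sigma_u^2 .$$

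The proof then restricts the step size to control the multiplier, unrolls the recursion, and bounds the resulting exponential. An average-anchored proof needs a corresponding second-moment estimate for the consensus error. It either solves a similar recursion or sums over the round and absorbs the unknown into the left side.

Our proof keeps the descent step and removes this whole stage. Within a round it uses one triangle inequality that telescopes. There is no moment recursion, tuned parameter, or growth factor. Second moments are computed only for sums of noise vectors shifted by a constant, and no ball containing the iterates is needed.

## 6 CONCLUSION

The recoverability theorem follows from one pathwise comparison and one descent step per round. The frozen path also explains the form of the bound. After $k$ steps, noise contributes $k$ to its squared displacement and the frozen gradient contributes $k^2$. Averaging these over a round gives the two factors that depend on $E$. We do not claim that the bound is optimal, and we do not treat partial participation or step sizes with $\gamma LE$ large.

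## AI USE STATEMENT

A language model produced the proofs and text of this paper. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

Appendix A proves all numbered results. Appendix B is not needed for them. There are no experiments.

## A PROOFS

### A.1 Proof of Proposition 2

The map $G(x):=x-\gamma\nabla F_u(x)$ is 1-Lipschitz, because its Jacobian lies between $0$ and $I$ by Eq. (1). When we subtract the two updates, the noise cancels:

$$x_{u,k+1}-v_{u,k+1}=G(x_{u,k})-G(v_{u,k})-\gamma\big(\nabla F_u(v_{u,k})-\nabla F_u(\theta_t)\big).$$

Hence $\|x_{u,k+1}-v_{u,k+1}\|\le\|x_{u,k}-v_{u,k}\|+\gamma L\|v_{u,k}-\theta_t\|$. Sum over $k$ and use $x_{u,0}=v_{u,0}$. ∎

### A.2 Proof of Theorem 3

Put $s:=\gamma E$ and $g:=\nabla F(\theta_t)$. Averaging Eq. (4) at $k=E$ gives

$$\theta_{t+1}=\theta_t-s\,(g+e+\bar\xi),\qquad e:=\frac1s\sum_u\omega_u(v_{u,E}-x_{u,E}).$$

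**Remainder.** Proposition 2 gives $\|e\|\le L\sum_{u,k}\frac{\omega_u}E\|v_{u,k}-\theta_t\|$, and the weights $\omega_u/E$ sum to one. By Jensen's inequality and Eqs. (3) and (4),

$$\begin{aligned}\mathbb E_t\|e\|^2&\le L^2\gamma^2\sum_{u,k}\frac{\omega_u}E\Big(k\sigma_u^2+k^2\|\nabla F_u(\theta_t)\|^2\Big)\\&=L^2\gamma^2\Big[\frac{E-1}2\,\sigma^2_{\rm loc}+\frac{(E-1)(2E-1)}6\big(H(\theta_t)+\|g\|^2\big)\Big].\end{aligned}\tag{7}$$

The equality uses the variance identity $\sum_u\omega_u\|\nabla F_u(\theta_t)\|^2=H(\theta_t)+\|g\|^2$. The coefficient of $\|g\|^2$ in Eq. (7) is at most $(Ls)^2/3\le1/12$.

**Descent.** Smoothness, the inequality $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$, and $Ls\le1/2$ give

$$\begin{aligned}\Delta_{t+1}-\Delta_t&\le-s\langle g,g+e+\bar\xi\rangle+\tfrac s2\|g+e\|^2+Ls^2\|\bar\xi\|^2\\&=\tfrac s2\big(\|e\|^2-\|g\|^2\big)-s\langle g,\bar\xi\rangle+Ls^2\|\bar\xi\|^2 .\end{aligned}\tag{8}$$

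This holds pathwise, so the dependence between $e$ and $\bar\xi$ does not matter. Take expectations and apply Eqs. (3) and (7) and Assumption 2, and then Eq. (1):

$$\mathbb E\Delta_{t+1}\le\mathbb E\Delta_t-\tfrac{11}{24}s\,\mathbb E\|g\|^2+sQ\le\rho\,\mathbb E\Delta_t+sQ,$$

where

$$Q:=L\gamma\sigma^2_{\rm agg}+\tfrac14L^2\gamma^2(E-1)\sigma^2_{\rm loc}+\tfrac1{12}L^2\gamma^2(E-1)(2E-1)\mathfrak Z .$$

**Iteration.** Since $0<\lambda s\le Ls\le1/2$, we have $\rho\in(0,1)$. Therefore

$$\mathbb E\Delta_T\le\rho^T\Delta_0+\frac{sQ}{1-\rho}=\rho^T\Delta_0+\frac{12\,Q}{11\lambda}=\mathcal B^{\rm opt}.$$

The ridge term is nonnegative, so

$$R_{\log}(h_{\theta_T})\le F^\star+\Delta_T\le R^{\rm ref}+\alpha^\lambda+\Delta_T.\tag{9}$$

Taking expectations gives the second inequality in Eq. (6). ∎

### A.3 Proof of Corollary 4

Apply Markov's inequality to $\Delta_T\ge0$ and substitute in Eq. (9). ∎

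## B CONDITIONS AND CONSTANTS

### B.1 Correlated Client Noise

Take $M$ identical clients with equal weights, let $E=T=1$, and start at the minimizer of $F$. Give every client the same centered noise $\xi$, with $\mathbb E\|\xi\|^2=\sigma^2>0$. Strong convexity gives $\mathbb E\Delta_1\ge\lambda\gamma^2\sigma^2/2$. The four-term bound equals $c_1L\gamma\sigma^2/(\lambda M)$, which is smaller for large $M$ whatever the universal constant $c_1$. Some restriction on correlation across clients is therefore necessary.

### B.2 Constants for $\gamma LE\le1/6$

In Eq. (8), use $\|p+q\|^2\le6\|p\|^2+\frac65\|q\|^2$ instead. The coefficient of $\|g+e\|^2$ is then $3Ls^2\le s/2$, and that of $\|\bar\xi\|^2$ is $\frac35Ls^2$. The coefficient of $\|g\|^2$ in Eq. (7) is at most $1/108$. The remaining steps are unchanged and give

$$(c_0,c_1,c_2,c_3)=\Big(\frac{107}{108},\ \frac{324}{535},\ \frac{27}{107},\ \frac9{107}\Big).$$

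Here $\rho=1-c_0\lambda\gamma E$, and $c_1,c_2,c_3$ are the numerical coefficients of the last three terms of $\mathcal B^{\rm opt}$.

### B.3 Nonconvex Clients

The shortening does not depend on convexity. Suppose only that each $F_u$ is $L$-smooth and that the second inequality in Eq. (1) holds with $0<\lambda\le L$. Then $G$ is $(1+\gamma L)$-Lipschitz. For $\gamma LE\le1/2$, the right side of Eq. (5) gains a factor of at most $(1+\gamma L)^E\le\exp(1/2)<\sqrt3$. The right side of Eq. (7) thus gains a factor of at most $3$, and Appendix A.2 bounds $\mathbb E\Delta_T$ with $(c_0,c_1,c_2,c_3)=(3/4,\,4/3,\,1,\,1/3)$.
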